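# DO PSEUDOSPECTRA GOVERN THE CONVERGENCE OF CGS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudospectra of a matrix bound the convergence of GMRES, and they have been said to control CGS too, once an unlucky choice of shadow vector is ruled out. We show that they do not. For every large $N$ we construct a complex $N\times N$ matrix whose $N^{-4}$-pseudospectrum lies in two disks. From this inclusion alone, GMRES reaches any fixed tolerance in $\exp(O(\sqrt{\log N}))$ steps from every initial residual. Yet for one initial residual $r_0$, CGS in exact arithmetic stays above a fixed tolerance for a number of steps proportional to $N$, with every shadow vector that is not almost orthogonal to $r_0$. This covers the default choice and, with high probability, a Gaussian one. CGN also needs order $N$ steps in the worst case. In a second example, where the matrix is well conditioned and both starting vectors are random, the CGS residual at one step is exponentially large with high probability.

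**Key words.** CGS, GMRES, CGN, shadow vector, pseudospectrum, formal orthogonal polynomials

**AMS subject classifications.** 65F10, 41A21

## 1. Introduction

Nachtigal, Reddy, and Trefethen [11] compared three iterations for nonsymmetric systems

$$Ax=b,\qquad A\in\mathbb C^{N\times N},$$

namely CGN, GMRES, and Sonneveld's CGS [13]. They concluded that singular values control the first, and that eigenvalues or pseudo-eigenvalues control the other two. For GMRES they proved a bound. If a set $K$ with boundary of length $L$ contains the $\varepsilon$-pseudospectrum $\Lambda_\varepsilon$, then

$$\frac{\|r_n\|}{\|r_0\|}\le\frac{L}{2\pi\varepsilon}\min_{\deg q\le n,\ q(0)=1}\|q\|_K. \tag{1.1}$$

For CGS the conclusion was offered as an approximate one, without a theorem.

CGS depends on a shadow vector $\tilde r_0$. Its residual is $r_n=p(A)^2r_0$, where

$$\deg p\le n,\qquad p(0)=1,\qquad \tilde r_0^*A^jp(A)r_0=0\quad(0\le j<n). \tag{1.2}$$

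Of the eight examples in [11], only $B_{\pm1}$ has GMRES beating both rivals. There the starting vectors are picked to make CGS divide by zero, and with a generic shadow vector the advantage disappears.

So can GMRES win when the shadow vector is chosen sensibly? More precisely, if (1.1) promises fast convergence, must CGS with a typical shadow vector converge in a comparable number of steps?

We show that the two counts need not even be polynomially related. Table 1 summarizes the result, which is stated in full as Theorem 4.

TABLE 1. *Steps needed to reach a small fixed tolerance, for the worst-case initial residual of each method.*

| Matrix | CGN | GMRES | CGS | Shadow vectors for which CGS fails |
|---|---|---|---|---|
| $B_{\pm1}$ of [11] | $N$ | $2$ | breakdown | specially chosen ones |
| Example $W$ (§5) | $\ge cN$ | $N^{o(1)}$ | $\ge cN$ | all but those almost orthogonal to $r_0$ |

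Earlier work does not settle the question. Greenbaum [8] showed that a suitable shadow vector makes the Lanczos process follow an essentially arbitrary three-term recurrence for about $N/2$ steps, but this again is a special choice. Joubert [9] studied randomization as a remedy for breakdown, and Sonneveld [14] gave a statistical analysis of IDR($s$) with random shadow vectors. The lower bounds of Dereziński, Epperly, and Meyer [2] for transpose-free methods apply to GMRES as well as CGS, so they do not separate the two. The sharpness of (1.1) for GMRES is examined in [3]. In Padé approximation, the closest result we know is a positive one, Gonchar's theorem [6] that in certain domains the absence of poles forces convergence.

Section 2 evaluates (1.1) on two disks. Section 3 reduces the failure of CGS to the existence of a special three-term recurrence, which §4 constructs. Section 5 gives the examples. We borrow four techniques: shift realizations of rational functions [5], a small-norm argument from the Riemann–Hilbert approach to orthogonal polynomials [1], [4], exponentially accurate averaging [12], and Newton iteration on shrinking strips as in KAM theory [10].

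Arithmetic is exact throughout. We write $\|\cdot\|$ for the 2-norm, $\|q\|_K=\sup_K|q|$, and $\Lambda_\varepsilon=\{z:\|(z-A)^{-1}\|\ge\varepsilon^{-1}\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Our lower bounds for CGS hold for every polynomial satisfying (1.2), so they apply at every step where the residual is defined, with or without look-ahead.

## 2. GMRES

For $0<\gamma<1/2$, consider the two disks

$$K_\gamma=\{|z-1|\le1-\gamma\}\cup\{|z+1|\le1-\gamma\}.$$

Let $E$ be the minimum in (1.1) for $K=K_\gamma$. By the Hahn–Banach theorem there is a measure $\mu$ on $K_\gamma$, of total variation 1, with $\int q\,d\mu=Eq(0)$ whenever $\deg q\le n$. The function

$$\Phi(z)=\int\frac{x}{z-x}\,d\mu(x)$$

is analytic off $K_\gamma$, equals $-E$ at $0$, and is $O(z^{-n-1})$ at infinity. It is bounded by $4/\gamma$ on $\partial K_{\gamma/2}$. If $g$ is the Green function of the exterior of $K_{\gamma/2}$ with pole at infinity, the maximum principle gives $E\le(4/\gamma)e^{-ng(0)}$.

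Comparison with the disk $|z|\le2$ shows that $g(3i)\ge\log(3/2)>0.4$. For $0\le y\le3$ the distance from $iy$ to $K_{\gamma/2}$ is at least $(\gamma+y^2)/5$. Harnack's inequality therefore gives $|\nabla\log g(iy)|\le10/(\gamma+y^2)$. Integrating, we find $g(0)\ge0.4\,e^{-5\pi/\sqrt\gamma}$, and (1.1) takes the following form.

**THEOREM 1.** *If $\Lambda_\varepsilon\subseteq K_\gamma$, then for every $r_0$ the GMRES residuals satisfy*

$$\frac{\|r_n\|}{\|r_0\|}\le\frac{8}{\varepsilon\gamma}\exp\left(-0.4\,n\,e^{-5\pi/\sqrt\gamma}\right).$$

## 3. CGS

It is convenient to rotate and enlarge the disks. For $0<\beta\le1$ put

$$D_\beta=\{z:\ |z-i(4+\beta)|\ge4,\ \ |z+i(4+\beta)|\ge4\}.$$

Consider a recurrence

$$\varphi_{n+1}=(\mu_nz+\nu_n)\varphi_n-\varphi_{n-1},\qquad\varphi_{-1}=0,\quad\varphi_0=1, \tag{3.1}$$

together with a second solution $R_n$, for which $R_{-1}=1$ and $R_0=G$ is rational. Then $R_n-\varphi_nG$ is a polynomial, and

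$$\varphi_nR_{n-1}-\varphi_{n-1}R_n=1. \tag{3.2}$$

We call this a *stalling recurrence* of length $m$, gap $\beta$, and constant $M$ if $M^{-1}\le|\mu_n|\le M$, the function $G$ has no poles in $D_\beta$, and for $0\le n\le m$,

$$|\varphi_n(0)|\le M,\qquad R_n(z)=O(z^{-n-1})\ \text{ as }z\to\infty, \tag{3.3}$$

$$(|\varphi_n|+|\varphi_{n-1}|)(|R_n|+|R_{n-1}|)\le M\quad\text{on }D_\beta\cap\{|z|\le10\}. \tag{3.4}$$

Write $\ell(F)=\lim_{z\to\infty}zF(z)$. By (3.2) and (3.3), $\ell(\varphi_nR_n)=1/\mu_n$ for $n<m$. In particular $\ell(G)=1/\mu_0$.

Suppose we have such a recurrence, with $\beta\ge1/(M\log N)$ and $N$ large. In this section constants depend only on $M$.

*The matrix.* Let $\Gamma=\partial D_\beta$, with both circles oriented counterclockwise, and let $\Gamma'$ consist of the concentric circles of radius $4+\beta/3$. Choose a polynomial $Q$ with all zeros inside $\Gamma$ such that $QG$ is a polynomial. On the space of functions $F=P/Q$ with $\deg P<\deg Q$, define

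$$\|F\|^2=H^2|\ell(F)|^2+\int_{\Gamma'}|F|^2\,|dz|,\qquad H=N^3,$$

$$(AF)(z)=zF(z)-\ell(F),\qquad r_0=G.$$

In an orthonormal basis, $A$ is a matrix of order $\deg Q$. By (3.4), $cH\le\|r_0\|\le CH$. Since $\ell(AF)=(2\pi i)^{-1}\oint_{\Gamma'}zF\,dz$, we have $\|A\|\le CH$.

If $s$ lies outside the concentric disks of radius $4+2\beta/3$, then

$$\big((s-A)^{-1}F\big)(z)=\frac{F(z)-F(s)}{s-z}.$$

The value of $\ell$ on this function is $F(s)$, and $|F(s)|\le C\|F\|/\beta$ by Cauchy's formula. Hence

$$\|(s-A)^{-1}\|\le CH/\beta\le CN^3\log N. \tag{3.5}$$

*The shadow vector.* For $h$ analytic near $\Gamma$, and $z$ outside $\Gamma$, put

$$(P_-h)(z)=\frac1{2\pi i}\oint_\Gamma\frac{h(x)}{z-x}\,dx .$$

This operator annihilates functions analytic inside $\Gamma$. It fixes those that are analytic outside and vanish at infinity, and $h-P_-h$ extends analytically to the inside. The two circles are $2\beta$ apart, so its norm on $L^2(\Gamma)$ is at most $C/\beta$. For polynomials $f$ we have $f(A)r_0=P_-(fG)$.

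Let $g=\tilde r_0\ne0$ satisfy

$$|\tilde r_0^*r_0|\ge N^{-2}\|\tilde r_0\|\,\|r_0\|. \tag{3.6}$$

Since $|\langle r_0,g\rangle|\le H|\ell(g)|\,\|r_0\|+C\|g\|$, it follows that $H|\ell(g)|\ge\|g\|/(2N^2)$. Exchanging the order of integration gives

$$\langle f(A)r_0,g\rangle=\frac{H^2\overline{\ell(g)}}{2\pi i}\oint_\Gamma fuG\,dx,\qquad u(x)=1+\frac1{H^2\overline{\ell(g)}}\int_{\Gamma'}\frac{\overline{g(z)}}{z-x}\,|dz|.$$

The function $u$ is analytic on and inside $\Gamma$, and there $|u-1|\le C/(\beta N)$. Thus the shadow vector only multiplies $G$ by an analytic function close to 1.

*The residual.* Let $1\le n<m$, and let $p$ satisfy (1.2). Then $R=P_-(upG)$ is $O(z^{-n-1})$. Define

$$\alpha=pR_{n-1}-R\varphi_{n-1},\qquad\alpha'=R\varphi_n-pR_n .$$

These functions are analytic on $D_\beta$. At infinity $\alpha$ has a finite limit $\alpha_\infty$ and $\alpha'$ vanishes. By (3.2),

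$$p=\alpha\varphi_n+\alpha'\varphi_{n-1},\qquad R=\alpha R_n+\alpha'R_{n-1}. \tag{3.7}$$

For $k=n-1$ and $k=n$, the function

$$upR_k-R\varphi_k=\varphi_k(upG-R)+up(R_k-\varphi_kG)$$

is analytic inside $\Gamma$. Applying $P_-$ to it, we obtain

$$\alpha-\alpha_\infty=-P_-\big((u-1)pR_{n-1}\big),\qquad\alpha'=P_-\big((u-1)pR_n\big).$$

By (3.4) and (3.7), $|pR_k|\le M(|\alpha|+|\alpha'|)$ on $\Gamma$. Therefore $Y=\|\alpha-\alpha_\infty\|_{L^2(\Gamma)}+\|\alpha'\|_{L^2(\Gamma)}$ satisfies $Y\le C(|\alpha_\infty|+Y)/(\beta^2N)$. For large $N$ this implies

$$Y\le C|\alpha_\infty|/(\beta^2N). \tag{3.8}$$

We use (3.8) twice. First, Cauchy's formula gives $|\alpha(0)|+|\alpha'(0)|\le|\alpha_\infty|+CY/\beta\le2|\alpha_\infty|$. Hence $1=|p(0)|\le2M|\alpha_\infty|$.

Second, $1/u$ is analytic inside $\Gamma$, so $r_n=P_-(p^2G)=P_-(pR/u)$. By (3.4), (3.7), and (3.8),

$$\ell(r_n)=\frac1{2\pi i}\oint_\Gamma\frac{pR}{u}\,dx=\alpha_\infty^2\left(\frac1{\mu_n}+O\Big(\frac1{\beta^2N}\Big)\right).$$

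It follows that $\|r_n\|\ge H|\ell(r_n)|\ge cH\ge c\|r_0\|$.

Finally we divide $A$ by $i(4+\beta)$. This does not change the CGS residuals, and it carries the disks in (3.5) into $K_{\beta/15}$. The outcome is as follows.

**THEOREM 2.** *For each $M$ there is $c>0$ such that the following holds for large $N$. Suppose a stalling recurrence has length $m$, constant $M$, and gap $\beta\ge1/(M\log N)$. Then in every dimension at least $\deg G$ there are $A$ and $r_0\neq0$ such that $\|A\|\le N^4$, $\Lambda_{N^{-4}}\subseteq K_{\beta/15}$, and the CGS residuals satisfy $\|r_n\|\ge c\|r_0\|$ for all $n<m$ and all nonzero shadow vectors obeying* (3.6).

## 4. A long stalling recurrence

We now construct stalling recurrences whose length is exponential in $1/\beta$.

The idea is as follows. A recurrence with slowly varying coefficients has two modes. Condition (3.4) holds if $\varphi_n$ stays in the mode that dominates at infinity and $R_n$ stays in the other. To keep $\varphi_n(0)$ bounded we make both modes neutral at $0$. But then the wrong mode dominates at some points near $0$, and any trace of it in $\varphi_n$ is amplified there. We remove this trace repeatedly, by expanding it in a Fourier series and cancelling one coefficient at a time with small changes to $\nu_n$.

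*The blocks.* For $|\sigma|\le2$ let $m_1,m_2$ be the roots of $m^2-\sigma m/\sqrt2+i=0$. They are nonzero and analytic in $\sigma$. A *block* is a pair of steps of (3.1) with coefficients $a_1$ and $a_2+\delta$, where $a_l=\sqrt2+m_lz$. It multiplies $(\varphi_n,\varphi_{n-1})^T$ by

$$\begin{pmatrix}1&\delta\\0&1\end{pmatrix}T,\qquad T=\begin{pmatrix}a_1a_2-1&-a_2\\a_1&-1\end{pmatrix}.$$

Here $\det T=1$ and $\operatorname{tr}T=\sigma z+iz^2$.

Let $-1\le\sigma\le1$. If $\operatorname{tr}T\in[-2,2]$, then $|z|\le2$ and $|z|^2=2(\operatorname{Im}z)^2-\sigma\operatorname{Im}z\le5|\operatorname{Im}z|$. So for $z\ne0$ with $|z|^2\ge6|\operatorname{Im}z|$, the matrix $T$ has an eigenvalue $\lambda$ with $|\lambda|>1$. For $|z|\le1/2$ define

$$\lambda=ie^{-i\theta},\qquad\theta=\arcsin\tfrac12(\sigma z+iz^2).$$

The definitions agree where both apply, since $\operatorname{Im}\operatorname{tr}T>0$ there. Thus $\lambda(\sigma,z)$ is analytic, and different from $\pm1$, near every finite point of $[-1,1]\times X$, where

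$$X=\{|z|^2\ge6|\operatorname{Im}z|\}\cup\{|z|\le\tfrac12\}\cup\{\infty\}.$$

The eigenvectors for $\lambda^{\pm1}$ are $(1,f_\pm)^T$, with $f_\pm=a_1/(1+\lambda^{\pm1})$. The numbers $f_\pm$ are distinct and nonzero, because $a_1=0$ would give $\operatorname{tr}T=-2$. Both $f_+$ and $1/f_-$ are analytic and vanish at infinity.

Fix $L\ge10$ so large that $|f_+|,|1/f_-|\le1/4$ and $|a_l|\ge4$ for $|z|\ge L$. Put $X_0=X\cap\{|z|\le L\}$.

*The schedule.* The recurrence starts with a fixed number $n_0$ of initial steps, chosen below. These are followed by stages $j=j_0,j_0+1,\dots$. With $t=t_j=2^j$, stage $j$ consists of

1. a *sweep* of $4t$ blocks with $\sigma=1$;
2. a *turn* of $2t-1$ blocks, taking $\sigma$ from $1$ to $-1$;
3. a *return* of $6t$ blocks with $\sigma=-1$;
4. a turn of $2t-1$ blocks, taking $\sigma$ back to $1$.

We set $\delta=0$ except in sweeps. In a turn, $\sigma$ runs through the values $\sigma(k)=\mp\chi(k/\rho)$ at the integers $|k|<t$, where $\rho=t/j$ and

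$$\chi(s)=\int_0^se^{-\cosh v}\,dv\Big/\int_0^\infty e^{-\cosh v}\,dv.$$

*The turns.* We show that a turn mixes the modes very little. Let $\Phi(\sigma,f)$ be the Möbius map by which $T$ acts on directions $(1,f)^T$. Its derivative at $f_\pm$ is $\lambda^{\mp2}\ne1$. Fix one sign. By compactness, the equation $\Phi(\sigma,f)-f=h$ has an analytic solution $f=\Xi(\sigma,h)$ near $f_\pm$, for $\sigma$ in a complex neighborhood $U$ of $[-1,1]$ and small $h$. Moreover $|\partial_h\Xi|\le B$ for some constant $B$. All this is uniform and analytic in $z\in X_0$.

On the strip $|\operatorname{Im}s|\le1$ we have $|\chi'(s)|\le C\exp(-\frac12\cosh\operatorname{Re}s)$. Choose $c_0<1$ so that $\pm\chi$ maps the strip $|\operatorname{Im}s|\le c_0$ into $U$. For an integer $k$, let $\eta_k$ be the maximum of $|\sigma'|$ on the disk of radius $c_0\rho$ about $k$. Then

$$\eta_k\le C\rho^{-1}\exp(-ce^{|k|/\rho}),\qquad\sum_k\eta_k\le C .$$

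For complex $s$ define

$$f^0(s)=\Xi(\sigma(s),0),\qquad f^{l+1}(s)=\Xi\big(\sigma(s),f^l(s+1)-f^l(s)\big),$$

and let $\Delta_l=f^{l+1}-f^l$. Cauchy's estimate gives

$$|\Delta_{l+1}(s)|\le B|\Delta_l(s+1)-\Delta_l(s)|\le\tfrac12\max_{|v-s|\le2B+1}|\Delta_l(v)|.$$

By induction, $|\Delta_l|\le C2^{-l}\eta_k$ on the disk of radius $c_0\rho-1-l(2B+1)$ about $k$. The second argument of $\Xi$ stays $O(\eta_k)$, so the iteration is well defined for large $j$. Take $l=\lfloor c_0\rho/(4B+2)\rfloor$ and $f=f^{l+1}$. Then

$$f(k)=f_\pm(\sigma(k))+O(\eta_k),\qquad \Phi(\sigma(k),f(k))-f(k+1)=\Delta_l(k)-\Delta_l(k+1)=O(e^{-c\rho}).$$

Inside a turn, let $V_k$ be the matrix whose columns are the vectors $(1,f(k))^T$ for the signs $+$ and $-$. In sweeps and returns, including their endpoints, use the exact eigenvectors and put $\eta_k=0$. The mismatch at the ends of a turn is $O(\exp(-ce^j))=O(e^{-ct})$.

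Now number all blocks consecutively by $k=0,1,\dots$, and let $T_k$ be the matrix of block $k$, including its factor containing $\delta_k$. On $X_0$ the matrices $V_k^{\pm1}$ are uniformly bounded, and we have shown that

$$V_{k+1}^{-1}T_kV_k=\lambda_k(I+E_k)\begin{pmatrix}1&0\\0&\psi_k\end{pmatrix},\qquad\psi_k=\lambda(\sigma_k,z)^{-2}\big(1+O(\eta_k)\big), \tag{4.1}$$

with scalars $\lambda_k\neq0$. In a turn, $\|E_k\|\le Ce^{-c_1t/j}$ for an absolute constant $c_1>0$. In a return, $E_k=0$. In a sweep, direct multiplication gives

$$\|E_k\|\le C|\delta_k|,\qquad(E_k)_{21}=\delta_k\,\omega(z),\qquad\omega=\frac{f_+^2}{f_+-f_-}\bigg|_{\sigma=1}\ne0.$$

Define $w_k(z)$ by requiring $(\varphi_n,\varphi_{n-1})^T$ to be a multiple of $V_k(1,w_k)^T$ at the start of block $k$. This is the relative size of the wrong mode. By (4.1), with $E=E_k$,

$$w_{k+1}=\frac{E_{21}+(1+E_{22})\psi_kw_k}{1+E_{11}+E_{12}\psi_kw_k}. \tag{4.2}$$

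*A local coordinate.* Near $0$ use the coordinate $\zeta=x+iy=2\theta(1,z)=z+iz^2+O(z^3)$. The difference $2\theta(\sigma,z)-\sigma\zeta$ vanishes at $\sigma=1$, so it equals $i(1-\sigma)\zeta^2(1+O(\zeta))$. Hence

$$\lambda^{-2}=-e^{i\sigma\zeta}\exp\big(-(1-\sigma)\zeta^2(1+O(\zeta))\big).$$

Fix a small $a>0$ such that $\zeta^2(1+O(\zeta))$ has real part at least $x^2/2-2y^2$ for $|\zeta|\le2a$.

Let $S_0=-2t_{j_0}$ and $S_{k+1}=S_k+\sigma_k$. The values of $\sigma$ in a turn sum to zero. So $S_k$ runs through the integers from $-2t$ to $2t$ during the sweep of stage $j$, and $|S_k|\le5t$ throughout the stage. Put

$$\Psi_k=(-1)^ke^{iS_k\zeta},\qquad W_k=w_k/\Psi_k,\qquad e_k=\|E_k\|e^{|S_{k+1}y|}.$$

When $|W_k|\le1$ and $e_k$ is small, (4.2) becomes

$$W_{k+1}=\hat\psi_kW_k+(E_k)_{21}/\Psi_{k+1}+O\big(e_k(|W_k|+e_k)\big). \tag{4.3}$$

Here $\hat\psi_k=1$ in sweeps, and in general

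$$|\hat\psi_k|\le(1+C\eta_k)\exp\big(-(1-\sigma_k)(x^2/2-2y^2)\big). \tag{4.4}$$

*The induction.* Set

$$\kappa=\min\{1/160,\ c_1/35\},\qquad b_j=\kappa/j,\qquad d_j=b_j-b_{j+1}.$$

Then $40b_j^2\le d_j/2$, and $e^{-t_jd_j}$ decays faster than every power of $t_j$. We take $j_0$ large; the constants below do not depend on it. We shall choose the $\delta_k$ so that, at the start of each stage $j$, the current $W$ is analytic on the rectangle $|x|\le a$, $|y|\le b_{j+1}$, and satisfies there

$$|W|\le e^{-t(b_j-|y|)},\qquad\text{and}\qquad|W|\le e^{-10tb_j}\ \text{ if }|x|\ge a/2. \tag{4.5}$$

To begin, use Runge's theorem to approximate $f_+(1,\cdot)$ uniformly on $X$ by a rational function vanishing at infinity. After a small perturbation, its numerator and denominator are coprime and all quotients in their Euclidean algorithm are linear. It is then the ratio $\varphi_{n_0-1}/\varphi_{n_0}$ for a recurrence (3.1), and this defines the initial steps. We can thus make $w_0$ as small as we please on $X_0$, which gives (4.5) for $j=j_0$.

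Suppose (4.5) holds at stage $j$. We first make $W/\omega$ periodic. Take a smooth cutoff $\phi(x)$, equal to 1 for $|x|\le a/2$ and supported in $|x|<a$. For $|x|\le\pi$ put

$$F(\zeta)=\phi\frac W\omega-\frac1{2\pi}\iint\Big(\frac W\omega\,\bar\partial\phi\Big)(\zeta')\cot\frac{\zeta-\zeta'}2\,dx'\,dy',$$

with the integral taken over the rectangle. Then $\bar\partial F=0$, so $F$ extends to a $2\pi$-periodic function, analytic in $|y|<b_{j+1}$ and continuous up to the boundary. By (4.5), $|W-\omega F|\le Ce^{-10tb_j}$ on the rectangle, and $|F|\le Ce^{-t(b_j-|y|)}$ on the strip.

Write $F=\sum_sF_se^{-is\zeta}$. Integrating along $y=0$ and $y=\pm b_{j+1}$ gives

$$|F_s|\le C\min\big\{e^{-tb_j},\ e^{-td_j-|s|b_{j+1}}\big\}. \tag{4.6}$$

In the block of the sweep with $S_{k+1}=s$, choose $\delta_k=(-1)^kF_s$. The forcing term in (4.3) is then $-\omega F_se^{-is\zeta}$, so this block cancels one Fourier term.

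From now on let $|y|\le b_{j+2}$, and abbreviate

$$Z=e^{-t(b_j-|y|)},\qquad Z'=e^{-2t(b_{j+1}-|y|)}.$$

Note that $Z\le e^{-td_j}$ and $Z^2=e^{-2td_j}Z'$, and that $Z'$ is the first bound required at stage $j+1$. By (4.6), $e_k\le CZ$ throughout the sweep. Hence $|W_k|\le CtZ$ there, and the remainders in (4.3) add up to at most $Ct^2Z^2$. The Fourier terms that are not cancelled contribute at most

$$C\sum_{|s|\ge2t}|F_s|e^{|sy|}\le Cd_{j+1}^{-1}e^{-td_j}Z'.$$

At the end of the sweep, therefore, $|W|\le Ct^2e^{-td_j}Z'$.

The rest of the stage has at most $10t$ blocks. By (4.4), any product of consecutive factors $|\hat\psi_k|$ in it is at most $Ce^{40tb_j^2}\le Ce^{td_j/2}$. Also $e_k\le Ce^{-c_1t/j+5tb_j}\le Ce^{-30tb_j}$. So at the end of the stage

$$|W|\le Ct^2e^{-td_j/2}Z'+Cte^{-29tb_j}\le Z'.$$

If $|x|\ge a/2$, the return contributes a factor at most $e^{-ta^2}$, and we get

$$|W|\le Ce^{-ta^2+td_j/2}+Cte^{-29tb_j}\le e^{-20tb_j}.$$

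The denominators in (4.2) stay close to 1, so analyticity is preserved. This proves (4.5) for $j+1$.

We record that throughout stage $j$,

$$|\delta_k|+\|E_k\|\le Ce^{-t_jb_j}\quad\text{on }X_0. \tag{4.7}$$

At $z=0$ the matrix $T$ does not depend on $\sigma$, and $T^2=-I$. Since $\sum|\delta_k|<\infty$, **the sequence $\varphi_n(0)$ is bounded.**

*Bounds outside the disks.* Stop after a large stage $J$, at step $m$, and let $\beta=c_*b_{J+1}$ for a small constant $c_*$. Points of $D_\beta$ satisfy $|\operatorname{Im}z|\le|z|^2/8+\beta$, so $D_\beta\subset X$. On $D_\beta\cap X_0$,

$$|\lambda(\sigma,z)|^{-2}\le\exp(2\beta-c|z|^2)\qquad(-1\le\sigma\le1). \tag{4.8}$$

Near $0$ this follows from $2\operatorname{Im}\theta\ge|z|^2-2|\operatorname{Im}z|-C|z|^3$. Away from $0$ we have $|z|^2\ge6|\operatorname{Im}z|$, and it follows from $|\lambda|>1$ and compactness.

We claim that on $D_\beta\cap X_0$, for a constant $0<c_2\le1/4$,

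$$|w_k|\le e^{-c_2t_jb_j}\ \text{ at the start of stage }j\le J+1,\qquad|w_k|\le\tfrac12\ \text{ up to step }m. \tag{4.9}$$

The first bound holds for $j=j_0$ by the choice of initial steps. While $|w_k|\le1$, (4.2) gives $|w_{k+1}|\le|\psi_k||w_k|+C\|E_k\|$. A stage has at most $14t$ blocks. So if the first bound holds at the start of stage $j$, then (4.7) and (4.8) give, throughout that stage,

$$|w_k|\le Ce^{28\beta t}\big(e^{-c_2tb_j}+te^{-tb_j}\big)\le\tfrac12,$$

provided $28c_*\le c_2/2$.

It remains to recover the first bound at the start of stage $j$, given $|w_k|\le1/2$ during stage $j-1$. There are two cases.

- If $|z|^2\le c_3b_j$, with $c_3$ a small constant, then $|y|\le\beta+C|z|^2\le b_j/4$. By (4.5), $|w|\le e^{-tb_j+3t|y|}\le e^{-tb_j/4}$.
- If $|z|^2>c_3b_j$, then (4.8) is at most $e^{-cc_3b_j/2}$ for small $c_*$. Stage $j-1$ has at least $5t_j$ blocks, so $|w|\le Ce^{-2cc_3tb_j}+Cte^{-tb_j/2}$.

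Choosing $c_3$, $c_2$, $c_*$, and $j_0$, in this order, proves (4.9).

*The second solution.* The function $1/f_-(1,\cdot)$ is analytic near the fixed compact set $X$ of the sphere, so it has rational approximations converging geometrically there [15]. Choose one, $h$, with $h(\infty)=0$, error at most $e^{-t_J}$, and degree at most $Ct_J$. Put

$$R_{m-1}=\frac1{\varphi_m-h\varphi_{m-1}},\qquad R_m=hR_{m-1},$$

and run (3.1) backward. Then (3.2) holds, so $R_{-1}=1$. Backward induction gives $R_n=O(z^{-n-1})$. The degree of $G=R_0$ is at most $m+Ct_J$.

Consider the solution with terminal vector $(h,1)^T$. At the start of block $k$, write it as a multiple of $V_k(\tilde w_k,1)^T$. At the terminal point $\tilde w=O(e^{-t_J})$. While $|\tilde w_{k+1}|\le1$, (4.1) gives $|\tilde w_k|\le|\psi_k||\tilde w_{k+1}|+C\|E_k\|$. At most $28t_j$ blocks and $2j$ turns precede the end of stage $j$. Thus on $D_\beta\cap X_0$,

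$$|\tilde w_k|\le\sum_{j=j_0}^JCt_j\exp(-t_jb_j+56\beta t_j+Cj)\le\tfrac12 .$$

Together with (4.9), this shows that the angle between the two solution vectors is bounded away from zero at every block boundary. In particular $\varphi_m-h\varphi_{m-1}\ne0$ on $D_\beta\cap X_0$. Since the determinant (3.2) equals 1, the bound (3.4) follows at block boundaries. It extends to the remaining $n$, because the transfer matrices within a block, and over the $n_0$ initial steps, are bounded.

For $|z|\ge L$, the coefficients after step $n_0$ have modulus at least 3. By induction $|\varphi_{n-1}/\varphi_n|\le1/2$ there for $n\ge n_0$, and also $|h|\le1/2$. So $G$ has no poles anywhere in $D_\beta$.

We have $m\ge2^J$, $\deg G\le C2^J$, and $\beta=c_*\kappa/(J+1)$. Taking the largest $J$ with $C2^J\le N/3$ gives the recurrence we wanted.

**THEOREM 3.** *There is an absolute constant $M$ such that, for every large $N$, some stalling recurrence has constant $M$, length at least $N/M$, gap at least $1/(M\log N)$, and $\deg G\le N/3$.*

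## 5. Two examples

*Example W: GMRES wins.* Let $k=\lfloor N/4\rfloor$. Theorems 2 and 3 supply a matrix $A_1$ of order $N-2k-2$ on which CGS stalls. To slow CGN as well, we append blocks like those of Example $B_1$ in [11]:

$$A=A_1\oplus\bigoplus_{j=0}^k\begin{pmatrix}1&s_j-1/s_j\\0&1\end{pmatrix},$$

where $s_0^2,\dots,s_k^2$ are the Chebyshev extreme points of $[1,N^2]$.

Outside $K_\gamma$ the new blocks have resolvent norm $O(N)$, so the pseudospectral inclusion survives. Take $r_0$ in the first summand. If $\tilde r_0$ satisfies (3.6), so does its projection onto that summand, and Theorem 2 applies.

Each $s_j$ is a singular value of $A$. By equioscillation, every $q$ of degree at most $k$ with $q(0)=1$ satisfies

$$\max_j|q(s_j^2)|\ge1\Big/\cosh\Big(k\log\frac{N+1}{N-1}\Big)\ge\frac12 .$$

The polynomial min-max bound for CGN is attained by some initial residual [7], [11, §2], and CGN residual norms decrease monotonically. Adding Theorem 1, we arrive at the main result.

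**THEOREM 4.** *There are absolute constants $c,C>0$ such that, for every large $N$, some $A\in\mathbb C^{N\times N}$ with $\|A\|,\|A^{-1}\|\le N^4$ has the following properties.*

(a) *$\Lambda_{N^{-4}}\subseteq K_{c/\log N}$. Consequently, for every $r_0$ and $0<\tau<1$, GMRES attains $\|r_n\|\le\tau\|r_0\|$ within $e^{C\sqrt{\log N}}\log(2/\tau)$ steps.*

(b) *For some $r_0\ne0$, and every $\tilde r_0\neq0$ with $|\tilde r_0^*r_0|\ge N^{-2}\|\tilde r_0\|\|r_0\|$, the CGS residuals satisfy $\|r_n\|\ge c\|r_0\|$ at every step $n\le cN$ at which they are defined.*

(c) *For some $r_0\ne0$, the CGN residuals satisfy $\|r_n\|\ge\frac12\|r_0\|$ for all $n\le N/4$.*

The condition in (b) holds for $\tilde r_0=r_0$. A standard complex Gaussian shadow vector satisfies it with probability $(1-N^{-4})^{N-1}\ge1-N^{-3}$. Since GMRES takes only $N^{o(1)}$ steps, it wins in total work too, orthogonalization included.

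*Example E: random data.* The initial residual in Theorem 4(b) is special. Randomizing it as well does not restore a bound like (1.1) at every step.

Let $U$ be the $N\times N$ matrix with ones on the superdiagonal, $2^{-N}$ in position $(N,1)$, and zeros elsewhere. Put $A=e^{3U}$. Since $\|U\|=1$, we have $\|A^{\pm1}\|\le e^3$. By von Neumann's inequality, $\Lambda_\varepsilon$ lies within distance $\varepsilon$ of $\{e^{3t}:|t|\le1\}$, a fixed Jordan region not containing $0$. By Runge's theorem, (1.1) therefore gives geometric convergence, uniformly in $N$.

The eigenvalues of $A$ are $z_j=e^{3t_j}$, where $t_j=\frac12e^{2\pi ij/N}$. The spectral projectors $P_j=N^{-1}\sum_{k=0}^{N-1}(U/t_j)^k$ have rank one, and their $(1,N)$ entries show that $\|P_j\|\ge2^{N-1}/N$.

Let $r_0$ and $\tilde r_0$ be independent standard complex Gaussian vectors. Then $v_j=\tilde r_0^*P_jr_0$ is $\|P_j\|$ times a product of two independent standard complex Gaussians. With probability $1-O(1/N)$, therefore, all $|v_j|\ge2^{N-1}/N^3$ and $\|r_0\|,\|\tilde r_0\|\le N$.

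Let $p$ satisfy (1.2) with $n=N-1$, and put $F=\tilde r_0^*A^{-1}r_{N-1}$. Orthogonality gives $\tilde r_0^*A^{-1}q(A)p(A)r_0=q(0)F$ whenever $\deg q<N$. Taking for $q$ the Lagrange polynomials $l_j$ of the nodes $z_j$, we get $v_jp(z_j)/z_j=l_j(0)F$. Hence

$$1=p(0)=F\sum_j\frac{z_j\,l_j(0)^2}{v_j}. \tag{5.1}$$

Write $h(s)=(e^s-1)/s$. The function $\log h(3(t_j-t))$ is analytic and uniformly bounded for $|t|\le1$. Its sum over the points $t=t_k$ is thus $N\log h(3t_j)+O(N2^{-N})$. Since $\prod_{k\ne j}|t_j-t_k|=N2^{1-N}$,

$$\frac1{|l_j(0)|}=\prod_{k\ne j}\big|1-e^{3(t_j-t_k)}\big|=\frac{2N}3\,|e^{3t_j}-1|^N\,(1+o(1)).$$

The series for $\log(1+v)$ shows that $|e^s-1|\ge1-e^{-|s|}$ for $|s|<\pi$. As $2(1-e^{-3/2})^2>1.207$, (5.1) gives $|F|\ge cN^{-2}(1.207)^N$. Finally $|F|\le e^3\|\tilde r_0\|\|r_{N-1}\|$, which yields our last result.

**THEOREM 5.** *For $A=e^{3U}$, the bound* (1.1) *decays geometrically, uniformly in $N$. If $r_0$ and $\tilde r_0$ are independent standard complex Gaussian vectors, then with probability $1-O(1/N)$ the CGS residual at step $N-1$, if defined, satisfies $\|r_{N-1}\|\ge(1.2)^N\|r_0\|$.*

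## 6. Conclusions

GMRES can beat both CGN and CGS by a factor $N^{1-o(1)}$ in worst-case iteration count, with no help from a badly chosen shadow vector. This strengthens the main thesis of [11], that each of the three methods does something the others cannot. It also limits the role assigned there to pseudospectra. For CGS with the default or a Gaussian shadow vector, no general bound on the iteration count can be polynomial in the count supplied by (1.1), even with extra powers of $\log N$ and of the logarithm of the condition number.

Example $W$ is an asymptotic construction. Its entries are complex, its condition number grows polynomially, and its constants are poor, so it says nothing about how often CGS stalls in practice. Theorem 5 concerns a single step and does not exclude a small residual earlier. We do not know whether stagnation as long as that of Theorem 4 can occur for a random initial residual under the same pseudospectral hypothesis. Nor do we know whether it can occur when the pseudospectral enclosure is independent of $N$.
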